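\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\title{Deriving covariance matrix adaptation\\ from invariance and a memory bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dt}{\delta t}
\DeclareMathOperator{\Span}{span}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{nota}[theo]{Notation}
\newtheorem{cor}[theo]{Corollary}

\begin{document}
\maketitle

\begin{abstract}
Invariance is the guiding idea of \emph{information geometric optimization} (IGO, \cite{IGO}), but it does not single out an algorithm. The family of search distributions must be chosen in advance, the Gaussian IGO flow has several affine invariant discretizations (pure rank-$\mu$ CMA-ES, xNES, geodesic IGO \cite{Ben}), and the evolution paths of CMA-ES must be added separately.

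We require one more invariance, which the Gaussian IGO flow has: given the results of the comparisons, the search in one coordinate must not depend on the other coordinates. Consider an affine invariant, comparison-based algorithm with this property in dimension $d\geq 3$. Suppose that it samples from light-tailed distributions and stores fewer than $\binom{d+1}{3}$ real numbers, handled by piecewise Lipschitz maps. We prove that it is a generalized CMA-ES: it remembers its sample points only through a bounded number of vectors, updated linearly, and of matrices, updated with outer products, all coefficients being functions of the comparisons. Below $(d-1)^2$ stored numbers, one matrix is enough. No family of distributions and no gradient is assumed, and the cubic threshold is optimal up to a factor $1+O(1/d)$.

The proof rests on a structure theorem for families of polynomials, with bounds that do not depend on their degrees. We also list the Gaussian updates that have both invariances when $d\geq3$. Pure rank-$\mu$ CMA-ES and IGO-ML are among them, while xNES and geodesic IGO are not.
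\end{abstract}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

Let $f\colon\Rd\to\R$ be a function that we wish to minimize, and that we can only access by comparing its values at points of our choice. Many methods for this problem keep a probability distribution on $\Rd$, draw $N$ points from it, rank them, and then modify the distribution. The best known is CMA-ES \cite{CMA}, which keeps a Gaussian distribution $\mathcal N(\mu,\Sigma)$ and a vector $p$, the \emph{evolution path}. If we leave step size control aside and number the points from best to worst, its update is
\begin{equation}\label{eqCMA}
\begin{aligned}
\mu^+&=\mu+\sum_i w_i(x_i-\mu),\qquad\qquad p^+=(1-c)\,p+c'(\mu^+-\mu),\\
\Sigma^+&=(1-c_1-c_\mu)\,\Sigma+c_1\,p^+(p^+)^T+c_\mu\sum_i w_i(x_i-\mu)(x_i-\mu)^T,
\end{aligned}
\end{equation}
with nonnegative weights $w_i$ of sum $1$, and learning rates $c_1,c_\mu\geq0$ of sum less than $1$.

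Why should an algorithm have this form? The IGO framework \cite{IGO} gives part of an answer. Once the Gaussian family has been chosen, invariance principles lead to a differential equation, whose Euler discretization in the coordinates $(\mu,\Sigma)$ gives the two sums in \eqref{eqCMA}, up to learning rates (see also \cite{Aki}). Other coordinates give other algorithms, such as xNES \cite{xNES}. Bensadon \cite{Ben} removed the choice of coordinates by following the geodesics of the Fisher metric (GIGO), and obtained xNES from a blockwise version of the same idea. However, the maximum likelihood update IGO-ML \cite{IGO} needs no coordinates either, and it is a different algorithm. The evolution path can be brought in through a suitable prior \cite{Ham}. Each of these results derives one algorithm from a principle. None of them excludes the other algorithms, or explains why one should keep first and second moments and nothing else.

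Affine invariance cannot explain it either: we will see that any algorithm becomes affine invariant at the cost of $d^2$ more stored numbers. But the Gaussian IGO flow is also compatible with affine maps that are \emph{not} invertible. If $f$ depends only on the first coordinate, then the search in this coordinate takes place exactly as if the other ones did not exist. We say that the flow \emph{ignores irrelevant variables}.\\

We show that this property, together with a bound on memory, determines the form of the algorithm. Let $d\geq3$, and take a comparison-based algorithm on $\Rd$ that is affine invariant and ignores irrelevant variables. Its search distributions may be arbitrary, provided they have light tails. Its state may be any list of $m$ real numbers, provided it is read and updated by piecewise Lipschitz maps. Theorem \ref{Main} states that if
$$m<\binom{d+1}{3},$$
then the algorithm remembers its sample points only through at most $6m/d^2$ symmetric matrices and a bounded number of evolution paths. As in \eqref{eqCMA}, the paths are updated linearly and the matrices with outer products, and the coefficients depend only on the comparisons. If $m<(d-1)^2$, there is at most one matrix. Conversely, all these algorithms have both invariances.

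The theorem concerns the form of the update. It does not select the coefficients, and it says nothing about convergence. The class it describes contains \eqref{eqCMA} and the $(1+1)$-CMA-ES of \cite{Igel}, with any dependence of their constants on $d$. It does not contain cumulative step size adaptation, which reads the length of a vector, and hence all its coordinates.\\

Non-invertible maps have been used before to characterize a formula. Compatibility with marginals characterizes linear opinion pools \cite{McC}, equivariance under singular affine maps characterizes the covariance matrix among scatter functionals \cite{Virta}, and equivariance under affine maps between spaces of all dimensions characterizes B-series among numerical integrators \cite{Bseries}. Our Proposition \ref{Poly} and Theorem \ref{Gauss} are of this kind. The main difficulty here is a different one: the state is unknown, and moments of every order may depend on an arbitrarily long history. Bounding the rank of a Jacobian by the dimension of a statistic is the idea of the Darmois--Koopman--Pitman theorem \cite{Koop}. In our case it leads to families of polynomials that have few restrictions to subspaces. For forms of a fixed degree, such a property is known to imply a decomposition into a bounded number of forms of lower degree \cite{BDE,KZ}, see also \cite{AH}. We need a statement for infinitely many forms of unbounded degree, with bounds linear in $m$, and we prove it directly.\\

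Section \ref{SecDef} contains the definitions. In Section \ref{SecMom}, we show that the moments of an invariant algorithm are polynomials in the sample points.

Section \ref{SecAlg} is purely algebraic, and gives the structure theorem for polynomials.

In Section \ref{SecMain}, we prove the main theorem. We also consider algorithms defined in all dimensions at once, for which Gaussian noise is forced as well, and we show that the memory threshold cannot be raised significantly.

Finally, in Section \ref{SecIGO}, we return to IGO and compare its discretizations.

\section{Definitions: invariance, memory, CMA schemes}
\label{SecDef}

\subsection{Algorithms}

We fix the dimension $d$ and the sample size $N\geq1$. At generation $t$, the algorithm draws $N$ independent points, and receives a \emph{report} $\omega_t$ on the values of $f$. For a comparison-based algorithm, the report is the ranking of all the points drawn so far. We call \emph{word} of length $t$ a possible sequence of reports $\omega=(\omega_1,\dots,\omega_t)$. We only assume that the set of words is countable.\footnote{So the reports may also be the values of $f$ in finite precision.}

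\begin{defi}[Algorithm]
\label{DefAlg}
An \emph{algorithm} on $\Rd$ gives, for every word $\omega$ of length $t\geq0$, every $\mu_0\in\Rd$, every positive definite matrix $\Sigma_0$ and all $x_1,\dots,x_{Nt}\in\Rd$, a probability distribution
$$P_\omega=P_\omega(\mu_0,\Sigma_0,x_1,\dots,x_{Nt})$$
on $\Rd$, from which the next generation is drawn. We assume that each $P_\omega$ has light tails: $\int e^{\varepsilon\Vert x\Vert}\dd P_\omega(x)<\infty$ for some $\varepsilon>0$, which may depend on all the arguments.
\end{defi}

The pair $(\mu_0,\Sigma_0)$ is the initial search region, chosen by the user. No regularity in the arguments is required. The assumption on the tails is only used to ensure that $P_\omega$ has moments of all orders and is determined by them.

\begin{nota}
We write $y_i=x_i-\mu_0$, and $Y$ is the $d\times Nt$ matrix with columns $y_i$. We set $V_t=\R^{Nt}$. For $\xi\in\Rd$, the vector $Y^T\xi\in V_t$ is the history seen in the direction $\xi$.
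\end{nota}

\subsection{Affine invariance, irrelevant variables}

\begin{defi}[Invariant algorithm]
An algorithm is \emph{invariant} if it has the following two properties, for every word $\omega$.
\begin{itemize}
\item[(I1)] \emph{Affine invariance.} For every invertible affine map $g(x)=Ax+b$, the distribution
$$P_\omega(g(\mu_0),A\Sigma_0A^T,g(x_1),\dots,g(x_{Nt}))$$
is the image under $g$ of $P_\omega(\mu_0,\Sigma_0,x_1,\dots,x_{Nt})$.
\item[(I2)] \emph{Irrelevant variables are ignored.} The law of the first coordinate under $P_\omega$ depends only on $(\Sigma_0)_{11}$ and on the first coordinates of $\mu_0,x_1,\dots,x_{Nt}$.
\end{itemize}
\end{defi}

Neither property restricts much on its own. Any algorithm that treats the coordinates separately satisfies (I2). As for (I1), take an arbitrary algorithm, first draw at least $d$ points from $\mathcal N(\mu_0,\Sigma_0)$, and then run the algorithm from $(0,I)$ in the frame with origin $\mu_0$ and axes $y_1,\dots,y_d$.\footnote{If these vectors are dependent, which has probability $0$, keep sampling from $\mathcal N(\mu_0,\Sigma_0)$.} The result satisfies (I1), and only has to store the frame in addition.

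Property (I2) is stated in terms of the update rule, but it follows from a requirement on what the user observes: adding dummy variables to a problem should not change the law of the run.

\begin{prop}
\label{Law}
Let $N\geq2$, and let $P$ and $Q$ be comparison-based algorithms on $\Rd$ and on $\R$. Suppose that their distributions have positive densities and depend continuously, for weak convergence, on the sample points. Suppose that for every Borel function $g\colon\R\to\R$ and every $(\mu_0,\Sigma_0)$, the first coordinates of the run of $P$ on $x\mapsto g(x^{1})$ have the same law as the run of $Q$ on $g$ started at $(\mu_0^1,(\Sigma_0)_{11})$. Then $P$ satisfies (I2).
\end{prop}

Here $x^1$ is the first coordinate of $x$. The proof is given in the Appendix.

\subsection{Memory}

Counting real numbers only makes sense if we forbid tricks such as interleaving digits. We call a map \emph{piecewise Lipschitz} if its domain is a countable union of sets on which it is Lipschitz. This class contains the locally Lipschitz maps, allows branching, and is stable under composition and under forming finite tuples.

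\begin{defi}[Memory]
An algorithm \emph{has memory $m$} if, for $(\mu_0,\Sigma_0)=(0,I)$, a state $s\in\R^m$ can be attached to every history $(\omega,x_1,\dots,x_{Nt})$ in such a way that:
\begin{itemize}
\item for each word $\omega$, each moment of $P_\omega$ is a piecewise Lipschitz function of $s$;
\item for each word of length $t+1$ and each choice of the $N$ last points, the state after generation $t+1$ is a piecewise Lipschitz function of the state after generation $t$.
\end{itemize}
\end{defi}

The initial condition, the time and all the past reports are available for free. Only the information about the positions of the past points is counted. For example, \eqref{eqCMA} has memory $d(d+1)/2+2d$, which is less than $(d-1)^2$ as soon as $d\geq9$.

\subsection{CMA schemes}

\begin{defi}[CMA scheme]
\label{DefCMA}
An algorithm is a \emph{CMA scheme with $n$ paths and $r$ matrices} if vectors $p_1,\dots,p_n\in\Rd$ and symmetric matrices $C_1,\dots,C_r$, all zero at $t=0$, can be attached to every history in such a way that the following holds.
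\begin{enumerate}
\item Let $v_1,\dots,v_{n+N}$ be the current paths followed by the $N$ new vectors $y_i$. The next paths and matrices are
\begin{equation}\label{eqRec}
p_a^+=\sum_i\alpha_{ai}\,v_i,\qquad C_b^+=\sum_{b'}\gamma_{bb'}\,C_{b'}+\sum_{i,j}\beta_{bij}\,v_iv_j^T,
\end{equation}
where the real coefficients depend only on the new word.
\item For every word $\omega$ and every $K\geq1$, there is a polynomial $\Psi_{\omega,K}$ such that for all $\xi\in\Rd$,
\begin{equation}\label{eqRead}
\int\langle\xi,x-\mu_0\rangle^K\dd P_\omega(x)=\Psi_{\omega,K}\big(\xi^T\Sigma_0\xi,\ (\langle\xi,p_a\rangle)_a,\ (\xi^TC_b\xi)_b\big).
\end{equation}
\end{enumerate}
\end{defi}

In particular, $P_\omega$ depends on the past points only through the paths and the matrices. The cases $K=1,2$ of \eqref{eqRead} show that its mean is $\mu_0$ plus a linear combination of the paths, and that its covariance matrix is a linear combination of $\Sigma_0$, the $C_b$ and the $p_ap_{a'}^T$.

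The update \eqref{eqCMA} is a CMA scheme with two paths, $\mu-\mu_0$ and $p$, and one matrix, $\Sigma-(1-c_1-c_\mu)^t\Sigma_0$. A step size controlled by a success rule is a function of the word, so it only changes the coefficients. This is why the $(1+1)$-CMA-ES of \cite{Igel} is also a CMA scheme.

\begin{prop}
\label{Converse}
A CMA scheme with $n$ paths and $r$ matrices is invariant, and has memory $nd+r\,d(d+1)/2$.
\end{prop}

\begin{proof}
By induction on $t$, $\langle\xi,p_a\rangle$ is a linear form in $Y^T\xi$, and $\xi^TC_b\xi$ is a quadratic form in $Y^T\xi$, with coefficients depending only on $\omega$. By \eqref{eqRead}, the law of $\langle\xi,x-\mu_0\rangle$ is then a function of $\omega$, $\xi^T\Sigma_0\xi$ and $Y^T\xi$. This gives (I2), and also (I1), since a distribution is determined by its one-dimensional projections. The paths and the matrices form a state, which is read and updated by polynomial maps.
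\end{proof}

\section{Moments of an invariant algorithm}
\label{SecMom}

We made no regularity assumption in Definition \ref{DefAlg}, because invariance provides it.

\begin{prop}
\label{Poly}
Consider an invariant algorithm on $\Rd$, with $d\geq3$. For every word $\omega$ of length $t$ and every $K\geq1$, there is a polynomial $\psi_{\omega,K}(c,u)$ on $\R\times V_t$ such that, for all arguments of $P_\omega$ and all $\xi\in\Rd$,
\begin{equation}\label{eqPsi}
\int\langle\xi,x-\mu_0\rangle^K\dd P_\omega(x)=\psi_{\omega,K}(\xi^T\Sigma_0\xi,\,Y^T\xi).
\end{equation}
It is homogeneous of degree $K$ if $c$ is given degree $2$.
\end{prop}

\begin{proof}
For $\xi\neq0$, choose an invertible affine map whose first coordinate is $\langle\xi,x-\mu_0\rangle$. Then (I1) and (I2) show that \eqref{eqPsi} holds for some function $\psi$ on $(0,\infty)\times V_t$. Replacing $\xi$ by $\lambda\xi$ gives
\begin{equation}\label{eqHom}
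\psi(\lambda^2c,\lambda u)=\lambda^K\psi(c,u)\qquad(\lambda\neq0).
\end{equation}

Let $u,v\in V_t$. Take $\Sigma_0=I$, let the rows of $Y$ be $u,v,0,\dots,0$, and let $\xi=(\xi_1,\xi_2,\xi_3,0,\dots,0)$. The left-hand side of \eqref{eqPsi} is a form of degree $K$ in $\xi$. It equals $\psi(\Vert\xi\Vert^2,\xi_1u+\xi_2v)$, so it is even in $\xi_3$. Substituting $\xi_3^2=1-\xi_1^2-\xi_2^2$, we see that $\psi(1,\xi_1u+\xi_2v)$ is a polynomial of degree at most $K$ in $(\xi_1,\xi_2)$ on the unit disc. By scaling $u$ and $v$, this holds on every disc centered at $0$, and hence on the whole plane.

Therefore $\psi(1,\cdot)$ is a polynomial of degree at most $K$ on each affine line of $V_t$. Lagrange interpolation in each variable shows that it is a polynomial on $V_t$, necessarily of degree at most $K$. By \eqref{eqHom} with $\lambda=-1$, it only has homogeneous components $\psi_{K-2j}$ of degrees $K-2j$. By \eqref{eqHom} again, $\psi(c,u)=\sum_jc^j\psi_{K-2j}(u)$.
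\end{proof}

An invariant algorithm is thus described by a countable family of polynomials, whose degrees and numbers of variables are unbounded. If $e_1,\dots,e_d\in V_t$ are the rows of $Y$, then $Y^T\xi=\sum\xi_ie_i$, so what the algorithm must remember is essentially the restriction of these polynomials to the span of the $e_i$. We now study the families for which this takes few numbers.

\section{Polynomials with few restrictions}
\label{SecAlg}

\subsection{Statement}

In this section, $V$ is a real vector space of finite dimension, and $\F$ is a countable set of homogeneous polynomials on $V$. We write $\partial_e$ for the derivative in the direction $e\in V$, and $\dd\phi(u)\in V^*$ for the differential of $\phi$ at $u$. ``Almost every'' refers to Lebesgue measure.

\begin{nota}
Let $k\geq0$ and $E=(e_1,\dots,e_k)\in V^k$. For $\xi\in\R^k$, we set $\xi\cdot E=\sum\xi_ie_i$. We denote by $M(E)$ the linear span of the polynomials $\partial_{e_{i_1}}\cdots\partial_{e_{i_l}}\phi$, with $l\geq0$ and $\phi\in\F$, and by $M_j(E)$ its homogeneous part of degree $j$. Finally,
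$$h(k)=\max_{E\in V^k}\dim M_1(E),\qquad\Delta_k=h(k+1)-h(k)\geq0.$$
\end{nota}

\begin{theo}
\label{Alg}
Let $d\geq3$, $D=d-1$ and $m<\binom{d+1}{3}$. Suppose that at each point of $V^D$, the differentials of the functions
\begin{equation}\label{eqRestr}
E\mapsto\phi(\xi\cdot E),\qquad\phi\in\F,\ \xi\in\R^D,
\end{equation}
span a space of dimension at most $m$. Then for almost every $E\in V^{3D}$, there are linear forms $\ell_1,\dots,\ell_n\in M_1(E)$ and quadratic forms $q_1,\dots,q_r\in M_2(E)$ such that
$$\F\subset M(E)\subset\R[\ell_1,\dots,\ell_n,q_1,\dots,q_r],\qquad r\leq\frac{6m}{d(d+1)},\qquad n\leq5m.$$
Moreover, $r\leq1$ if $m<(d-1)^2$, and $n\leq16m/d$ if $m<\frac12\binom{d+1}{3}$.
\end{theo}

We will use two elementary facts. First, $\partial_e^{\,l}g=l!\,g(e)$ if $g$ is a form of degree $l$. By polarization, it follows that
\begin{equation}\label{eqPol}
M_1(E)=\Span\{\dd\phi(\xi\cdot E)\},\qquad M_2(E)=\Span\{u\mapsto\dd^2\phi(\xi\cdot E)(u,u)\},
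\end{equation}
where $\phi$ ranges over $\F$, and $\xi$ over any nonempty open subset of $\R^k$.

Second, consider a family of vectors in a space of finite dimension, each depending polynomially on a parameter. The dimension of their span is maximal on an open set of full measure, as one sees by looking at minors. On this set, the span and its annihilator vary smoothly.

\subsection{Three lemmas}

\begin{lem}
\label{Sum}
Under the hypothesis of Theorem \ref{Alg}, $h(1)+\dots+h(D)\leq m$.
\end{lem}

\begin{proof}
Choose $E\in V^D$ such that $\dim M_1(e_1,\dots,e_k)=h(k)$ for all $k\leq D$. By \eqref{eqPol}, for each $k$ there are $h(k)$ pairs $(\phi,\xi)$, with $\xi_k\neq0$ and $\xi_l=0$ for $l>k$, such that the $\dd\phi(\xi\cdot E)$ are independent. The corresponding functions \eqref{eqRestr} do not depend on $e_l$ for $l>k$, and their differentials with respect to $e_k$ are the $\xi_k\,\dd\phi(\xi\cdot E)$. The Jacobian matrix of all these functions is block triangular, and has rank $\sum_kh(k)$.
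\end{proof}

For a single quadratic form of large rank, $\Delta_k=1$. For a general cubic form in many variables, $\Delta_k=k+1$. The next lemma, which is the key step, shows that any slower growth is explained by linear and quadratic forms. Its proof differentiates with respect to a general hyperplane, a classical device in the study of linear systems (see \cite{Green}).

\begin{lem}
\label{Key}
Suppose that $\Delta_k\leq k$, and let $r=\Delta_k$. For almost every $E\in V^k$, there are $q_1,\dots,q_r\in M_2(E)$ and a dense open set $U\subset V$ such that
\begin{equation}\label{eqKey}
M_1(E,u)=M_1(E)+\Span\big(\dd q_1(u),\dots,\dd q_r(u)\big)\qquad\text{for all }u\in U.
\end{equation}
Moreover, $\Delta_{k+1}\leq\Delta_k$.
\end{lem}

\begin{proof}
For $(E,u)\in V^k\times V$, $\phi\in\F$ and $z\in V$, consider the polynomial
$$\pi_\phi(E,u,z;\xi,s)=(\partial_z\phi)(\xi\cdot E+su)$$
in the variables $(\xi,s)\in\R^k\times\R$. It is linear in $z$. Let $Z_j=Z_j(E,u)$ be the space of the $z$ such that it is divisible by $s^j$ for every $\phi$, and let $Z_\infty=\bigcap_jZ_j$. By \eqref{eqPol}, we have
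$$Z_1=M_1(E)^\perp,\qquad Z_2=\big(M_1(E)+\{\dd q(u),\ q\in M_2(E)\}\big)^\perp,\qquad Z_\infty=M_1(E,u)^\perp.$$
Each of the spaces $Z_j$ and $Z_\infty$ is defined by linear equations that depend polynomially on $(E,u)$. For almost every $(E,u)$, they all have minimal dimension. We fix such a point. Then $\dim(Z_1/Z_\infty)=\Delta_k$, and each $Z_j$ varies smoothly near this point.

Let us show that $Z_2=Z_\infty$. Otherwise, there are $j\geq2$ and $z\in Z_j\setminus Z_{j+1}$. For $a\in\R^k$ close to $0$, set
$$E_a=(e_1+a_1u,\dots,e_k+a_ku),$$
and choose $z(a)\in Z_j(E_a,u)$, smooth in $a$, with $z(0)=z$. Since $\xi\cdot E+su=\xi\cdot E_a+(s-\langle a,\xi\rangle)u$, we have
$$\pi_\phi(E,u,z(a);\xi,s)=\pi_\phi\big(E_a,u,z(a);\xi,s-\langle a,\xi\rangle\big)=\big(s-\langle a,\xi\rangle\big)^j\,g_\phi(a;\xi,s),$$
where $g_\phi$ is a polynomial in $(\xi,s)$ whose coefficients are smooth in $a$. Let $z_i$ be the derivative of $z(a)$ with respect to $a_i$ at $a=0$. Differentiating the identity above, we get
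\begin{equation}\label{eqDer}
\pi_\phi(E,u,z_i;\xi,s)\equiv-j\,s^{j-1}\,\xi_i\,g_\phi(0;\xi,0)\pmod{s^j}.
\end{equation}
As $j\geq2$, the vectors $z,z_1,\dots,z_k$ all belong to $Z_1$.

They are independent modulo $Z_\infty$. Indeed, suppose that $\lambda z+\sum\lambda_iz_i\in Z_\infty$. Since $z\notin Z_{j+1}$, there is a $\phi$ such that the polynomial $g_\phi(0;\xi,0)$ is not zero. The coefficient of $s^{j-1}$ in \eqref{eqDer} then gives $\sum\lambda_i\xi_i=0$ for all $\xi$. So the $\lambda_i$ vanish, and then $\lambda$ vanishes too. We obtain $\Delta_k\geq k+1$, a contradiction.

Hence $Z_2=Z_\infty$, which means that $M_1(E,u)$ is spanned by $M_1(E)$ and the $\dd q(u)$, $q\in M_2(E)$. By Fubini's theorem, for almost every $E$ we can choose such a $u$, and then $q_1,\dots,q_r\in M_2(E)$ whose differentials at $u$ are independent modulo $M_1(E)$. Let $U$ be the dense open set on which they remain independent. On $U$, the right-hand side of \eqref{eqKey} is contained in the left-hand side and has dimension $h(k)+r=h(k+1)$. This proves \eqref{eqKey}.

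Finally, let $u\in U$ and $u'\in V$. By \eqref{eqPol}, $M_1(E,u,u')$ is the sum of the spaces $M_1(E,u+\lambda u')$ for small $\lambda$. By \eqref{eqKey} and the linearity of $\dd q_i$, it is spanned by $M_1(E)$, the $\dd q_i(u)$ and the $\dd q_i(u')$. Therefore $h(k+2)\leq h(k)+2r$, that is, $\Delta_{k+1}\leq r$.
\end{proof}

The last lemma turns a relation between differentials into a polynomial identity. It is a case of the codimension $2$ criterion of \cite{PPY}. We include a short proof.

\begin{lem}
\label{Closed}
Let $L$ be a subspace of $V^*$, and let $q_1,\dots,q_r$ be quadratic forms. Suppose that for every nonzero $\lambda\in\R^r$, the linear map $B_\lambda\colon V\to V^*/L$, $u\mapsto\sum\lambda_i\dd q_i(u)$, has rank greater than $2r$. If $\phi$ is a homogeneous polynomial such that $\dd\phi(u)\in L+\Span(\dd q_i(u))$ on a nonempty open set, then $\phi\in\R[L,q_1,\dots,q_r]$.
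\end{lem}

\begin{proof}
Let $f_1,\dots,f_l$ be a basis of $L$ followed by the $q_i$, and let $\Omega=\dd f_1\wedge\dots\wedge\dd f_l$. We complexify $V$. For a nonzero $\lambda\in\mathbb C^r$, the map $B_\lambda$ has rank at least $r+1$, because its real and imaginary parts have rank at most twice its own. The zero set of $\Omega$ is the union of the kernels of the $B_\lambda$, which form a family of dimension at most $r-1$. It therefore has codimension at least $2$ (it is empty if $r=0$).

We show by induction on the degree that a real homogeneous polynomial $\phi$ with $\dd\phi\wedge\Omega=0$ belongs to $\R[f_1,\dots,f_l]$. This is clear for constants. Where $\Omega\neq0$, we can write $\dd\phi=\sum a_i\,\dd f_i$ in a unique way. By Cramer's rule, the $a_i$ are rational functions with no pole outside a set of codimension $2$, so they are polynomials. By uniqueness, $a_i$ is real, and is either zero or homogeneous of degree $\deg\phi-\deg f_i$.

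Now $\sum\dd a_i\wedge\dd f_i=0$. Multiplying by all the $\dd f_{i'}$ with $i'\neq i$, we get $\dd a_i\wedge\Omega=0$, so $a_i\in\R[f_1,\dots,f_l]$ by induction. We conclude with Euler's identity, which gives $(\deg\phi)\,\phi=\sum_i(\deg f_i)\,a_if_i$.
\end{proof}

\subsection{Proof of Theorem \ref{Alg}}

\emph{Counting.} By Lemma \ref{Sum},
\begin{equation}\label{eqCount}
m\geq\sum_{k=1}^Dh(k)\geq\sum_{i=1}^{D}(d-i)\,\Delta_{i-1},\qquad\text{whereas}\qquad\sum_{i=1}^{D}(d-i)\,i=\binom{d+1}{3}.
\end{equation}
So there is a smallest $k_0\leq D-1$ such that $\Delta_{k_0}\leq k_0$. By Lemma \ref{Key} and induction, the sequence $(\Delta_k)_{k\geq k_0}$ is non-increasing, and $\Delta_k\leq k$ for all $k\geq k_0$. We set
$$r=\Delta_{D-1}\leq D-1,\qquad n=h(3D).$$

For $1\leq i\leq D$, we have $\Delta_{i-1}\geq\min(i,r)\geq ir/D$. Then \eqref{eqCount} gives $m\geq r\,d(d+1)/6$. If $r\geq2$, it also gives $m\geq D+2\sum_{i=2}^D(d-i)=D^2$. This proves both bounds on $r$.

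Next, $n\leq h(D)+2Dr\leq h(D)+12m/d$. Since $h(D)\leq m$ and $d\geq3$, we get $n\leq5m$. Suppose now that $m<\frac12\binom{d+1}{3}$. By \eqref{eqCount} and the symmetry of $(d-i)i$ about $d/2$, we have $k_0\leq d/2$. The function $h$ is concave and nonnegative on $\{k_0,\dots,D\}$, so
$$m\geq\sum_{k=k_0+1}^Dh(k)\geq h(D)\sum_{k=k_0+1}^D\frac{k-k_0}{D-k_0}=\frac{d-k_0}{2}\,h(D)\geq\frac d4\,h(D),$$
and $n\leq16m/d$.\\

\emph{Reduction to one tuple.} It is enough to show that for almost every $E\in V^{3D}$:
\begin{itemize}
\item[(a)] $\F\subset\R[M_1(E),M_2(E)]$;
\item[(b)] modulo the span of the products of two elements of $M_1(E)$, the space $M_2(E)$ has dimension at most $r$.
\end{itemize}
Indeed, the algebra in (a) is stable under the $\partial_{e_i}$, so it then contains $M(E)$, and by (b) it has generators as required.

Conditions (a) and (b) are countably many relations between dimensions of spans of vectors that depend polynomially on $E$. There is a set $\mathcal G$ of full measure on which all these dimensions are constant, and we only have to check (a) and (b) at one point of $\mathcal G$.\\

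\emph{Construction of the generators.} Write $E=(E',E'')$, where $E'$ consists of $D-1$ vectors, and $E''$ of $2D+1\geq2r$ vectors. Choose $E'$ such that the conclusion of Lemma \ref{Key} holds for it, and such that $(E',E'')\in\mathcal G$ for almost every $E''$. Let $q_1,\dots,q_r$ and $U$ be given by the lemma, and let $L=M_1(E')$. Since $\dd\phi(u)\in M_1(E',u)$, we have
\begin{equation}\label{eqIncl}
\dd\phi(u)\in L+\Span(\dd q_i(u))\qquad\text{for all }\phi\in\F,\ u\in U.
\end{equation}

Suppose that a nontrivial combination $q$ of the listed forms $q_i$ is such that $\dd q\colon V\to V^*/L$ has rank at most $2r$. Then we replace $L$ by $L+\dd q(V)$, and we remove from the list one form that occurs in $q$. This preserves \eqref{eqIncl}. After at most $r$ such steps, no such combination is left, and Lemma \ref{Closed} shows that $\F$ is contained in the algebra generated by the final space $L$ and the remaining forms.

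These choices do not involve $E''$. At each step, the rank of $\dd q$ modulo $L$ was at most $2r$. So for almost every $E''$, the enlarged space is spanned by the previous one and by the linear forms $\dd q(e)=\partial_eq$, for $e$ in $E''$. These forms belong to $M_1(E)$, because $q\in M_2(E)$. We can therefore choose $E''$ such that $E\in\mathcal G$ and such that the final space $L$ is contained in $M_1(E)$.

For this tuple, $\F\subset\R[M_1(E),q_1,\dots,q_r]$, which gives (a). This algebra is stable under the $\partial_{e_i}$, so it contains $M_2(E)$, which gives (b). \qed

\section{Invariant algorithms with subcubic memory}
\label{SecMain}

\subsection{The main theorem}

\begin{theo}[Invariance and subcubic memory force a CMA scheme]
\label{Main}
Let $d\geq3$. Consider an algorithm on $\Rd$ in the sense of Definition \ref{DefAlg} (countably many words, light tails) that satisfies (I1) and (I2), and has memory $m<\binom{d+1}{3}$. Then it is a CMA scheme with at most $5m$ paths and at most $\frac{6m}{d(d+1)}$ matrices. Moreover:
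\begin{enumerate}
\item if $m<(d-1)^2$, one matrix is enough;
\item if $m<\frac12\binom{d+1}{3}$, then $16m/d$ paths are enough, so that the paths and the matrices take at most $19m$ numbers.
\end{enumerate}
\end{theo}

\begin{proof}
\emph{The polynomials that the future depends on.} Let $\omega$ be a word of length $t$. For a word $\omega'$ that starts with $\omega$ (possibly $\omega'=\omega$) and for $K\geq1$, write the polynomial of Proposition \ref{Poly} as $\psi_{\omega',K}(c,u,u')$, where $u\in V_t$ and $u'$ denotes the later variables. Its coefficients as a polynomial in $(c,u')$ are homogeneous polynomials on $V_t$. Let $\F_\omega$ be the set of all these coefficients, for all $\omega'$ and $K$. It is countable.\\

\emph{Using the memory bound.} We check that $\F_\omega$ satisfies the hypothesis of Theorem \ref{Alg}. Take $(\mu_0,\Sigma_0)=(0,I)$. For $E\in V_t^D$, consider the history whose matrix $Y$ has rows $e_1,\dots,e_D,0$, and let $s(E)\in\R^m$ be its state.

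Fix $\xi\in\R^D$, $c>\Vert\xi\Vert^2$ and $u'$, and let $\tau=\sqrt{c-\Vert\xi\Vert^2}$. Continue the history with the word $\omega'$ and the points $(0,\dots,0,u'_i/\tau)$, which do not depend on $E$. By \eqref{eqPsi}, the moment of order $K$ of $P_{\omega'}$ in the direction $(\xi,\tau)$ is $\psi_{\omega',K}(c,\xi\cdot E,u')$. This quantity is therefore a piecewise Lipschitz function of $s(E)$.

By interpolation in $(c,u')$, each $\phi(\xi\cdot E)$ with $\phi\in\F_\omega$ is a fixed linear combination of finitely many such quantities. So it is also a piecewise Lipschitz function of $s(E)$. Consequently, any $m+1$ of the functions \eqref{eqRestr} define a polynomial map whose image in $\R^{m+1}$ has measure zero. Their differentials cannot be independent at any point, since the image would then contain an open set.\\

\emph{Choosing compatible generators.} Draw $3D$ infinite sequences of independent standard normal variables, and let $E_t\in V_t^{3D}$ consist of their first $Nt$ terms. Almost surely, the conclusion of Theorem \ref{Alg} holds for $\F_\omega$ and $E_t$, for all $t$ and all words $\omega$ of length $t$. We fix such sequences. Let $M^\omega$ be the space $M(E_t)$ built from $\F_\omega$, and let $\ell^\omega_a,q^\omega_b\in M^\omega$ be the generators given by the theorem. We add zeros so that their numbers $n$ and $r$ do not depend on $\omega$.

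Let $\omega^+$ be a word of length $t+1$ that starts with $\omega$, and write the points of $V_{t+1}$ as $(u,u')\in V_t\times\R^N$. By definition, the elements of $\F_{\omega^+}$ are polynomials in $u'$ with coefficients in $\F_\omega$. Each vector of $E_{t+1}$ has the form $(e,e')$, where $e$ is the corresponding vector of $E_t$, and $\partial_{(e,e')}=\partial_{(e,0)}+\partial_{(0,e')}$. Therefore, the elements of $M^{\omega^+}$ are polynomials in $u'$ with coefficients in $M^\omega$, and
$$\ell^{\omega^+}_a,\ q_b^{\omega^+}\in M^{\omega^+}\subset\R[\ell^\omega_1,\dots,\ell^\omega_n,\,q^\omega_1,\dots,q^\omega_r,\,u'_1,\dots,u'_N].$$
Comparing degrees, we see that $\ell^{\omega^+}_a$ is a linear form in $(\ell^\omega,u')$, and that $q_b^{\omega^+}$ is a linear combination of the $q^\omega_{b'}$ plus a quadratic form in $(\ell^\omega,u')$.\\

\emph{Paths and matrices.} For any initial condition and any history with word $\omega$, define vectors $p_a$ and symmetric matrices $C_b$ by
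$$\langle\xi,p_a\rangle=\ell^\omega_a(Y^T\xi),\qquad\xi^TC_b\xi=q^\omega_b(Y^T\xi)\qquad\text{for all }\xi\in\Rd.$$
They vanish at $t=0$, and the relations we have just found are exactly \eqref{eqRec}. Finally, the coefficients of $\psi_{\omega,K}$ as a polynomial in $c$ belong to $\F_\omega\subset\R[\ell^\omega,q^\omega]$, so \eqref{eqPsi} becomes \eqref{eqRead}. The bounds on $n$ and $r$ are those of Theorem \ref{Alg}.
\end{proof}

\subsection{Algorithms defined in every dimension}

In a fixed dimension, a number of paths of order $m/d$ cannot be avoided, since an algorithm may simply keep a population of $m/d$ points. More can be said if the same rule is used in all dimensions. We call \emph{dimension-free} a sequence of invariant algorithms on $\R,\R^2,\dots$, with the same sample size and the same words, such that the rule giving the law of the first coordinate in (I2) does not depend on $d$. An example is \eqref{eqCMA} with fixed constants. The polynomials $\psi_{\omega,K}$ are then common to all dimensions.

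\begin{cor}
Consider a dimension-free sequence of algorithms. If for one value $d_0\geq3$ the algorithm on $\R^{d_0}$ has memory $m<\binom{d_0+1}{3}$, then all the algorithms are CMA schemes with the same coefficients, with at most $5m$ paths and $6m/d_0^2$ matrices. If $m<(d_0-1)^2$, one matrix is enough.
\end{cor}

\begin{proof}
Construct the forms $\ell^\omega_a$ and $q_b^\omega$ in dimension $d_0$. The last step of the previous proof only uses \eqref{eqPsi}, and applies in every dimension.
\end{proof}

In this setting, invariance also accounts for the use of Gaussian noise. We use the following form of Schoenberg's theorem \cite{King}: if the law of an infinite random sequence $\zeta$ is invariant under the orthogonal transformations of finitely many coordinates, then it is the law of $\sigma z$, where $z$ is a sequence of independent standard normal variables and $\sigma\geq0$ is independent of $z$.

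\begin{prop}
Consider a dimension-free sequence of algorithms, with no assumption on memory. For every word $\omega$ of length $t$, there is a random pair $(a,\sigma)\in V_t\times[0,\infty)$, whose law depends only on $\omega$, such that in every dimension, $P_\omega$ is the law of
$$\mu_0+\sum_ia_iy_i+\sigma\,\Sigma_0^{1/2}z,$$
where $z\sim\mathcal N(0,I)$ is independent of $(a,\sigma)$.
\end{prop}

\begin{proof}
In dimension $Nt+k$, take $\mu_0=0$ and $\Sigma_0=\mathrm{diag}(\varepsilon I_{Nt},I_k)$, and let $x_i$ be the $i$-th basis vector. A sample $(a,\zeta)\in V_t\times\R^k$ from $P_\omega$ satisfies
\begin{equation}\label{eqSch}
\mathbb E\big(\langle u,a\rangle+\langle\eta,\zeta\rangle\big)^K=\psi_{\omega,K}\big(\varepsilon\Vert u\Vert^2+\Vert\eta\Vert^2,\,u\big).
\end{equation}
These laws are consistent as $k$ varies, so they define a law on $V_t\times\R^{\mathbb N}$, invariant under orthogonal transformations of finitely many coordinates of $\zeta$. When $\varepsilon\to0$, each moment remains bounded. So a subsequence converges weakly, with all its moments, to a law that has the same invariance and satisfies \eqref{eqSch} with $\varepsilon=0$.

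Schoenberg's theorem, applied conditionally on $a$, gives $\zeta=\sigma z$ in law, with $z$ independent of $(a,\sigma)$. By \eqref{eqSch} and \eqref{eqPsi}, the vector in the statement has the same moments as $P_\omega$, and hence the same law.
\end{proof}

The coefficients $a_i$ need not be Gaussian. They are Gaussian for \eqref{eqCMA}, but not for an algorithm that picks a parent at random in a population.

\subsection{What cubic memory allows}

The ratio between the memory used below and the threshold of Theorem \ref{Main} is $(d+5)/(d-1)$.

\begin{prop}
There is an invariant algorithm on $\Rd$ with memory $\binom{d+1}{2}+\binom{d+2}{3}$ that is not a CMA scheme, for any numbers of paths and matrices.
\end{prop}

\begin{proof}
Let $\rho_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. With $\Sigma=\Sigma_0+\sum_iy_iy_i^T$, we give $x-\mu_0$ the density
$$\rho_\Sigma-\varepsilon\sum_i\partial_{y_i}^3\,\rho_{\Sigma/2}.$$
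Its integral is $1$. In coordinates where $\Sigma=I$, we have $\Vert y_i\Vert\leq1$ and $\sum\Vert y_i\Vert^3\leq\sum\Vert y_i\Vert^2\leq d$. Moreover, there is a constant $c_d$ such that $|\partial_e^3\rho_{I/2}|\leq c_d\,\rho_I$ for all unit vectors $e$. So for $\varepsilon=1/(d\,c_d)$, we have a probability density with light tails. Its Laplace transform is
$$e^{\xi^T\Sigma\xi/2}+\varepsilon\,e^{\xi^T\Sigma\xi/4}\sum_i\langle\xi,y_i\rangle^3,$$
which is a function of $\xi^T\Sigma_0\xi$ and $Y^T\xi$. The algorithm is therefore invariant, and it only has to store $\Sigma$ and the symmetric tensor $\sum y_i^{\otimes3}$.

Its third moment is $\psi_{\omega,3}=6\varepsilon\sum_iu_i^3$. If it were a CMA scheme with $n$ paths, we would have $\sum_iu_i^3=\sum_{a=1}^n\ell_a(u)g_a(u)$, with $\ell_a$ linear and $g_a$ quadratic. For $Nt>2n$, these $2n$ forms have a common complex zero $u\neq0$, at which the differential of the right-hand side vanishes. But the differential of $\sum u_i^3$ only vanishes at $0$.
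\end{proof}

\section{Which discretizations of the IGO flow are invariant}
\label{SecIGO}

We now consider algorithms whose whole state is a Gaussian distribution. We call \emph{Gaussian update} a map
$$(\mu,\Sigma,x_1,\dots,x_N)\mapsto(\mu^+,\Sigma^+),$$
defined for all $x_i\in\Rd$, where $\Sigma$ and $\Sigma^+$ are positive definite and the points are numbered from best to worst. Properties (I1) and (I2) make sense for such a map, with $(\mu,\Sigma)$ in the role of $(\mu_0,\Sigma_0)$, and we write $y_i=x_i-\mu$. For weights $w_i$, the IGO speed (the estimate of the natural gradient, see \cite{IGO,Ben}) is
$$v_\mu=\sum_iw_iy_i,\qquad v_\Sigma=\sum_iw_i(y_iy_i^T-\Sigma).$$
The first coordinate of $v_\mu$ and the first entry of $v_\Sigma$ only involve first coordinates. This is property (I2) for the IGO flow.

\begin{theo}
\label{Gauss}
Let $d\geq3$. A Gaussian update satisfies (I1) and (I2) if and only if
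\begin{equation}\label{eqGauss}
\mu^+=\mu+\sum_ia_iy_i,\qquad\Sigma^+=c\,\Sigma+\sum_{i,j}b_{ij}\,y_iy_j^T,
\end{equation}
for constants $a_i\in\R$ and $c>0$, and a constant positive semi-definite matrix $(b_{ij})$.

If moreover it depends on the points only through the IGO speed, for nonnegative weights that are not all zero, then there are constants $\eta_\mu,\eta_\Sigma,\gamma,\kappa$ such that
\begin{equation}\label{eqLine}
\mu^+=\mu+\eta_\mu v_\mu,\qquad\Sigma^+=\gamma\,\Sigma+\eta_\Sigma v_\Sigma+\kappa\,v_\mu v_\mu^T.
\end{equation}
\end{theo}

\begin{proof}
The update \eqref{eqGauss} clearly has both properties. Conversely, the proof of Proposition \ref{Poly} only involves one word, so it applies to $\mathcal N(\mu^+,\Sigma^+)$. The cases $K=1,2$ give \eqref{eqGauss} with $(b_{ij})$ symmetric. Since $\Sigma^+$ is positive definite, taking $y_i=0$ gives $c>0$, and taking large $y_i$ shows that $(b_{ij})$ is positive semi-definite.

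For the second statement, the points of weight zero have no influence, and we discard them. Set $\theta_i=\sqrt{w_i}$ and $\tilde y_i=\theta_iy_i$. The speed is a function of $\sum\theta_i\tilde y_i$ and $\sum\tilde y_i\tilde y_i^T$. So it does not change if we replace $\tilde y_i$ by $\sum_jO_{ij}\tilde y_j$, where $O$ is an orthogonal matrix that fixes $\theta$. A linear form invariant under all these matrices is a multiple of $\langle\theta,\cdot\rangle$, and an invariant quadratic form is a combination of $\Vert\cdot\Vert^2$ and $\langle\theta,\cdot\rangle^2$. Applied to the two sums in \eqref{eqGauss}, this gives \eqref{eqLine}.
\end{proof}

For weights of sum $1$, $\gamma=1$ and $\eta_\mu=\eta_\Sigma=\dt\in(0,1)$, the update \eqref{eqLine} is pure rank-$\mu$ CMA-ES if $\kappa=0$, IGO-ML if $\kappa=-\dt^2$, and the smoothed cross-entropy method if $\kappa=-\dt$. It was noticed in \cite{IGO} that these three algorithms only differ by the last term. Theorem \ref{Gauss} shows that no other kind of term is possible. It also shows that the two learning rates, which \cite{Ben} obtains by twisting the metric or by splitting the manifold, are among the few constants that invariance leaves free.

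\begin{cor}[GIGO and xNES do not ignore irrelevant variables]
Let $d\geq3$, $\dt>0$ and $w_1>0$. The GIGO and xNES updates with step size $\dt$ do not satisfy (I2).
\end{cor}

\begin{proof}
Both updates are affine invariant. Start from $\mathcal N(0,I)$, with $y_1=(s,0,\dots,0)$ and $y_i=0$ for $i>1$. If (I2) held, \eqref{eqGauss} would give $\Sigma^+_{11}=c+b_{11}s^2$, with $c>0$ and $b_{11}\geq0$.

The matrix $v_\Sigma$ is diagonal. The first entries of $\dt\,v_\mu$ and $\dt\,v_\Sigma$ are $\alpha=\dt\,w_1s$ and $\beta=\dt\,(w_1s^2-\sum w_i)$. For xNES, $\Sigma^+=\exp(\dt\,v_\Sigma)$, so $\Sigma^+_{11}=e^\beta$ grows too fast.

For GIGO, set $g=\sqrt{\beta^2+2\alpha^2}$. The formula of Calvo and Oller for the geodesics (\cite{CO}, see also \cite{Ben}) reduces here to
$$(\Sigma^+_{11})^{-1/2}=\cosh\frac g2-\frac\beta g\sinh\frac g2\geq\frac12\Big(1-\frac\beta g\Big)e^{g/2}.$$
When $s\to\infty$, we have $1-\beta/g\sim s^{-2}$ and $g\sim\dt\,w_1s^2$. So $\Sigma_{11}^+\to0$, which contradicts $\Sigma^+_{11}\geq c$.
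\end{proof}

\section*{Conclusion}
\addcontentsline{toc}{section}{Conclusion}

In dimension at least $3$, a comparison-based algorithm with light tails that is affine invariant, ignores irrelevant variables and has memory less than $\binom{d+1}{3}$ can only keep evolution paths and matrices of second moments, and it must update them by linear combinations and outer products. Neither the Gaussian family nor the natural gradient is needed to reach this form. The same two invariances separate the discretizations of the IGO flow, which invariance under reparametrization does not do.

Two questions remain. With any finite memory, we expect the state to be a bounded list of symmetric tensors of bounded order, but we have not proved this. It would also be useful to have a version of Theorem \ref{Main} in which (I2) only holds approximately, since this could cover cumulative step size adaptation, as well as xNES and GIGO with small learning rates.

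\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

\begin{proof}[Proof of Proposition \ref{Law}]
Fix $(\mu_0,\Sigma_0)$, a time $t$, and a bounded continuous function $\varphi\colon\R\to\R$. Consider the run of $P$ on $x\mapsto g(x^1)$. Let $H=(x_1,\dots,x_{Nt})$, and let $H^1$ be the list of the first coordinates of these points. The word $\omega$ is a function of $H^1$. Set
$$A=\int\varphi(x^1)\,\dd P_\omega(\mu_0,\Sigma_0,H)(x),\qquad B=\int\varphi\,\dd Q_\omega\big(\mu_0^1,(\Sigma_0)_{11},H^1\big).$$
Let $x$ and $x'$ be two points of the next generation. They are independent given $H$. Computing the conditional expectations of $\varphi(x^1)$ and $\varphi(x^1)\varphi(x'^1)$ given $H^1$ in the two runs, we find
$$\mathbb E[A\mid H^1]=B,\qquad\mathbb E[A^2\mid H^1]=B^2.$$
So $A=B$ almost surely.

Now fix a word $\omega$, and a list $H_0$ of $Nt$ points with distinct first coordinates. Choose $g$ constant near each of these coordinates, with values that produce the word $\omega$. On a neighborhood of $H_0$, the word is $\omega$ and $H$ has a positive density. So $A=B$ almost everywhere on this neighborhood, and at $H_0$ by continuity. Such lists are dense, so for the word $\omega$, we have $A=B$ for all lists of points. Since $\varphi$ is arbitrary, the first marginal of $P_\omega$ is $Q_\omega$, which proves (I2).
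\end{proof}

\begin{thebibliography}{99}

\bibitem{Aki} Y.~Akimoto, Y.~Nagata, I.~Ono and S.~Kobayashi. Bidirectional relation between CMA evolution strategies and natural evolution strategies. In \emph{Parallel Problem Solving from Nature XI}, 2010.

\bibitem{AH} T.~Ananyan and M.~Hochster. Small subalgebras of polynomial rings and Stillman's conjecture. \emph{J. Amer. Math. Soc.}, 33, 2020.

\bibitem{Ben} J.~Bensadon. Black-box optimization using geodesics in statistical manifolds. arXiv:1309.7168, 2013.

\bibitem{BDE} A.~Bik, J.~Draisma and R.~H. Eggermont. Polynomials and tensors of bounded strength. \emph{Commun. Contemp. Math.}, 21, 2019.

\bibitem{CO} M.~Calvo and J.~M. Oller. An explicit solution of information geodesic equations for the multivariate normal model. \emph{Statistics \& Decisions}, 9, 1991.

\bibitem{xNES} T.~Glasmachers, T.~Schaul, Y.~Sun, D.~Wierstra and J.~Schmidhuber. Exponential natural evolution strategies. In \emph{Proceedings of GECCO}, 2010.

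\bibitem{Green} M.~L. Green. Generic initial ideals. In \emph{Six Lectures on Commutative Algebra}. Birkh\"auser, 1998.

\bibitem{Ham} R.~Hamano, S.~Shirakawa and M.~Nomura. Natural gradient interpretation of rank-one update in CMA-ES. In \emph{Parallel Problem Solving from Nature XVIII}, 2024.

\bibitem{CMA} N.~Hansen. The CMA evolution strategy: a tutorial. arXiv:1604.00772, 2016.

\bibitem{Igel} C.~Igel, T.~Suttorp and N.~Hansen. A computational efficient covariance matrix update and a $(1+1)$-CMA for evolution strategies. In \emph{Proceedings of GECCO}, 2006.

\bibitem{KZ} D.~Kazhdan and T.~Ziegler. Properties of high rank subvarieties of affine spaces. \emph{Geom. Funct. Anal.}, 30, 2020.

\bibitem{King} J.~F.~C. Kingman. On random sequences with spherical symmetry. \emph{Biometrika}, 59, 1972.

\bibitem{Koop} B.~O. Koopman. On distributions admitting a sufficient statistic. \emph{Trans. Amer. Math. Soc.}, 39, 1936.

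\bibitem{McC} K.~J. McConway. Marginalization and linear opinion pools. \emph{J. Amer. Statist. Assoc.}, 76, 1981.

\bibitem{Bseries} R.~I. McLachlan, K.~Modin, H.~Munthe-Kaas and O.~Verdier. B-series methods are exactly the affine equivariant methods. \emph{Numer. Math.}, 133, 2016.

\bibitem{IGO} Y.~Ollivier, L.~Arnold, A.~Auger and N.~Hansen. Information-geometric optimization algorithms: a unifying picture via invariance principles. \emph{J. Mach. Learn. Res.}, 18, 2017. arXiv:1106.3708.

\bibitem{PPY} D.~Panyushev, A.~Premet and O.~Yakimova. On symmetric invariants of centralisers in reductive Lie algebras. \emph{J. Algebra}, 313, 2007.

\bibitem{Virta} J.~Virta. On characterizations of the covariance matrix. Preprint, 2018.

\end{thebibliography}

\end{document}
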